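# FOR LARGE $m$ THE HALFSPACE COUNT CHARACTERIZES THE PROFILES OF $2^m$-CLIQUES ON $m^{2-o(1)}$ POINTS, AND NOT ON $16m^2$ POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clique of size $2^m$ in the order-$m$ duplicate-free contradiction graph of a class on $n$ points is a partition of $\{0,1\}^n$ into subcubes of codimension $m$. Its *profile* $\theta$ records the fraction of members that contain each point. A recent paper of Korea Superintelligence Labs shows by a halfspace count that the $\theta_x$ are multiples of $2^{1-m}$ in $[0,1]$ with $\sum\theta_x=m$ and $\sum\theta_x^2\ge 2-2^{1-m}$. We study how far these conditions can be strengthened. For $n\le m^2/(C\log m)$, where $C$ is a large absolute constant, they cannot be strengthened at all: every vector satisfying them is exactly a profile. For $m\ge11$ and $n\ge16m^2$ they are not sufficient. On an arbitrary finite domain we give necessary conditions and sufficient conditions that differ by additive terms $O(\log m)$. They involve only $\sum\theta_x^2$ and the sums of the $r$ largest entries. It follows that, for $4m^2\le n\le2^m$, the value of $\sum\theta_x^2$ that forces such a vector to be a profile is $\log_2 n+O(\log m)$.

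## 1. Introduction

Alon, Moran, Schefler and Yehudayoff [3] introduced the contradiction graphs of a concept class $H\subseteq\{0,1\}^X$, and Campbell, Ibaibarriaga and Reyzin [2] showed that certain cliques of size $2^m$ in them detect the VC dimension. The paper [1] examines this certificate in the duplicate-free graph $G_m^{\neq}(H)$. Its treatment of order three begins with a count valid for every $2^m$-clique, with no trace condition. By Proposition 7.2 of [1], each point $x$ is labeled $0$ and labeled $1$ by the same number $a_x$ of members, and

$$\sum_x a_x=m2^{m-1},\qquad a_x\le2^{m-1},\qquad \sum_x a_x^2\ge\binom{2^m}{2}.\tag{1}$$

Optimizing over the solutions of (1) confines the order-three census of [1] to seven points. The reach of this method depends on which solutions of (1) come from cliques.

Let $X=[n]$ and $\theta_x=a_x/2^{m-1}$. We call $\theta$ the *profile* of the clique. A vector $\theta\in[0,1]^n$ is *admissible* of order $m$ if its entries are multiples of $2^{1-m}$ with sum $m$. Ordering the points so that $\theta_1\ge\dots\ge\theta_n$, put

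$$K(\theta)=\sum_x\theta_x^2,\qquad T(r)=\sum_{x\le\min(r,n)}\theta_x .$$

Then (1) says that a profile is admissible and has $K(\theta)\ge2-2^{1-m}$.

**Question 1.1.** Which admissible vectors are profiles? In particular, when is (1) sufficient?

Throughout, $m\ge2$, logarithms are to base two, and $C=3\cdot10^7$.

**Theorem** (every finite domain; Proposition 3.2 and Theorem 7.1)**.** *Let $\theta$ be admissible of order $m$.*

(a) *If $\theta$ is a profile, then $K(\theta)\ge2-2^{1-m}$ and $T(r)\ge\min\{m,\ \log r-2\log m\}$ for all $r\ge1$.*

(b) *If $K(\theta)\ge C\log m$ and $T(r)\ge\min\{m,\ \log r+7\}$ for all $r\ge m^3$, then $\theta$ is a profile.*

Part (a) is a short count. Part (b) realizes every $a_x$ exactly, even when the $a_x$ range from $1$ to $2^{m-1}$ and the domain is exponentially large. A decision tree cannot do this in general, because its root lies in every member. We start instead from a partition built out of coalescing walks, which uses points of many different frequencies at once, each well below its prescribed frequency. A flow shares the remaining demand among the pieces, and decision trees grown below the pieces meet it.

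**Theorem** (the converse of the halfspace count; Corollary 8.1)**.** *If $m\le n\le m^2/(C\log m)$, every admissible vector of length $n$ is a profile. If $m\ge11$ and $n\ge16m^2$, some solution of (1) in $n$ nonnegative integers comes from no clique.*

**Theorem** (the second-moment threshold; Corollary 8.2)**.** *Let $4m^2\le n\le2^m$. Every admissible vector of length $n$ with $K(\theta)\ge\log n+C\log m$ is a profile. Some admissible vector of length $n$ with $K(\theta)>\log n-2\log m-3$ is not.*

The threshold is therefore $(1+o(1))\log n$ when $n\le 2^m$ grows faster than every power of $m$. The constant $C$ is not optimized. Since $K(\theta)\le m$, the sufficient conditions apply only for large $m$, and not at the orders of the census in [1].

The closest earlier characterization is the case $n=m+1$. There a clique is a perfect matching of the $n$-cube with $2^m-2a_x$ edges in direction $x$, and every admissible vector occurs, by Felzenbaum, Holzman and Kleitman [4]; see also Erde [5, Theorem 1.3]. We know of no earlier characterization for larger $n$ at general $m$.

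Two extremal parameters of profiles have also been studied. The number of points used is at most $2^m-1$, by Tarsi's lemma [6]; see also [7]. The largest entry is $\Omega(1/m)$, by (1) or by the balanced-point lemma of [3]. Savický and Sgall [8] constructed profiles with largest entry $O(m^{-\alpha})$, where $\alpha=\log_34-1\approx0.26$, and Sloan, Szörényi and Turán [9] considered this parameter without the restriction on codimension. For comparison, the most even vector supplied by Corollary 8.1 has all entries $O(\log m/m)$.

The use of coalescing walks to read every bit with small probability is due to Benjamini, Schramm and Wilson [10], who build on coupling from the past [11]. Their algorithm chooses its starting layer with private coins. Here the input chooses it, through a word stored where the walks end. This device resembles the cheat sheets of [12].

## 2. Preliminaries

2.1. **Cliques and partitions.** The vertices of $G_m^{\neq}(H)$ are the $H$-realizable labeled samples on $m$ distinct points. Two are adjacent if they give some point opposite labels. A sample determines the subcube of all functions that extend it. By Proposition 7.1 of [1], $2^m$ such samples are pairwise adjacent exactly when their subcubes partition $\{0,1\}^X$. Conversely, a partition into subcubes of codimension $m$ is a clique for every class that meets all its pieces. We therefore work with partitions.

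2.2. **Frequencies.** Consider a subcube partition whose pieces may have different codimensions. The *support* of a piece is the set of points it fixes, and a piece of codimension $i$ has *volume* $2^{-i}$. The *frequency* of $x$ is the total volume of the pieces that fix $x$. When all pieces have codimension $m$, the frequencies form the profile.

We write $\theta(U)=\sum_{x\in U}\theta_x$ and $u_+=\max\{u,0\}$. An admissible vector in decreasing order has $\theta_x\le m/r$ for $x>r$.

## 3. The necessary conditions

**Lemma 3.1.** *If $I$ is a nonempty subset of the support of a member of a $2^m$-clique, then $\sum_{x\in I}a_x\ge2^{|I|}-1$. In particular $\theta(I)\ge2^{|I|-m}$.*

*Proof.* Free the coordinates of $I$ in the corresponding piece $P$. The resulting subcube has volume $2^{|I|-m}$, so it meets at least $2^{|I|}$ pieces. Each of them other than $P$ contradicts $P$ at a point of $I$. Exactly $a_x$ pieces contradict $P$ at $x$. $\square$

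**Proposition 3.2.** *Every profile has $K(\theta)\ge2-2^{1-m}$ and $T(r)\ge\min\{m,\log r-2\log m\}$ for all $r\ge1$.*

*Proof.* The first inequality is (1). For the second, take a member and let $I$ be the part of its support outside $[r]$. Either $I$ is empty, or $2^{|I|-m}\le\theta(I)\le m^2/r$. So the member has at least $\min\{m,\log r-2\log m\}$ points in $[r]$. The average of this number over all members is $T(r)$. $\square$

**Proposition 3.3.** *Let $4m^2\le n\le2^m$ and $k=\lfloor\log(n/m^2)\rfloor-2$. Some admissible vector of length $n$ with $K(\theta)\ge k$ is not a profile.*

*Proof.* We have $0\le k<m$. Put $\theta_x=1$ for $x\le k$, and spread the remaining mass as evenly as admissibility allows. For $x>k$,

$$\theta_x\le\frac{m-k}{n-k}+2^{1-m}\le\frac{2m}{n}.$$

In a clique with this profile, a member would have support $[k]\cup I$ with $I\cap[k]=\emptyset$ and $|I|=m-k$. Then $\theta(I)\le2m^2/n<2^{-k}$, contrary to Lemma 3.1. $\square$

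## 4. Coalescing walks through layers of unequal height

4.1. **Set-up.** Let $L\ge1$ and $h_0\ge h_1\ge\dots\ge h_W\ge1$ be powers of two. Layer $t$ has *height* $h_t$ and *weight* $w_t=1/h_t$. Put $\mu(s,t)=\sum_{s\le i<t}w_i$, and assume

$$17L\le\mu(0,W)\le18L,\qquad 18Lh_0\le2^L.\tag{2}$$

In particular $W\le h_0\mu(0,W)\le2^L$, and $w_t\ge2^{-L}$ for all $t$.

Let $V_t=\mathbb F_2^{\log h_t}$, and let $\rho_t\colon V_t\to V_{t+1}$ delete the surplus coordinates. A *cell* is a pair $(t,v)$ with $t<W$ and $v\in V_t$. Given a vector $g_t\in V_t$ for each $t<W$ and a bit $z(t,v)$ for each cell, define

$$f_t(v)=\rho_t\bigl(v+z(t,v)g_t\bigr),\qquad A(s,s)=V_s,\qquad A(s,t+1)=f_t(A(s,t)).$$

So $A(s,t)$ is the set of positions in layer $t$ of the walks started everywhere in layer $s$. Put $D(s,t)=|A(s,t)|-1$. This number depends only on the vectors and bits of layers $s,\dots,t-1$, and

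$$D(s,t)\le D(s',t')\qquad\text{whenever } s\le s'\le t'\le t.\tag{3}$$

The *cone* $\Gamma_s$ consists of the cells $(t,v)$ with $t\ge s$ and $v\in A(s,t)$. Layer $s$ is *good* if $D(s,W)=0$ and $|\Gamma_s|\le34Lh_0$.

4.2. **Two exponential moments.** Put

$$F_s=\sum_{s\le t<W}w_tD(s,t),\qquad B_t=\sum_{s\le t}w_sD(s,t).$$

The first sum controls the size of a cone. The second controls how often a given cell lies in a cone.

**Lemma 4.1.** *If all the $g_t$ and $z(t,v)$ are independent and uniform, then*

$$\mathbb E\,e^{F_s/4}\le2^L,\qquad \mathbb E\,e^{(B_t-5)/16}\le2^L .$$

*Proof.* Fix $s$, write $D_t=D(s,t)$, and condition on the layers before $t$. The map $v\mapsto v+z(t,v)g_t$ has fibres of size at most two. It identifies distinct $u,v$ exactly when $g_t=u+v$ and their bits differ, which has probability $w_t/2$. Projection does not increase the size of a set. Hence

$$\mathbb E[D_{t+1}\mid\text{past}]\le D_t-\tfrac14w_tD_t(D_t+1).\tag{4}$$

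Since $1-y\le e^{-y}$, both

$$(D_t+1)\exp\Bigl(\tfrac14\sum_{s\le i<t}w_iD_i\Bigr)\quad\text{and}\quad D_t\exp\Bigl(\tfrac14\sum_{s'\le i<t}w_i(D_i+1)\Bigr)\tag{5}$$

are supermartingales in $t$, the second from any fixed time $s'\ge s$. The first starts at $h_s\le2^L$, which gives the bound for $F_s$.

*One block.* By (4) and Jensen's inequality, $d_t=\mathbb ED_t$ satisfies $d_{t+1}\le d_t-w_td_t^2/4$. Thus $1/d_{t+1}\ge1/d_t+w_t/4$ as long as $d_{t+1}>0$, and so $d_t\le4/\mu(s,t)$ for $t>s$.

Suppose that $\mu(s,s')=\mu(s',t)=\lambda/2>0$, and put $Z=\lambda D(s,t)/8$. Then $d_{s'}\le8/\lambda$, and the second exponent in (5) is at least $Z$ by (3). Therefore $\mathbb E[Ze^Z]\le1$. As $e^Z\le1+Ze^Z$, we obtain

$$\mathbb E\,e^Z\le2.\tag{6}$$

*Dyadic blocks.* Now fix $t$. The numbers $w_t,w_{t-1},\dots,w_0$ are non-increasing powers of two. Hence the partial sums $\mu(s,t)$ cannot jump over a multiple of $w_t$: each multiple $\lambda\in[0,\mu(0,t)]$ equals $\mu(s_\lambda,t)$ for some $s_\lambda$.

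For each $\lambda=2^jw_t$ with $j\ge1$ and $2\lambda\le\mu(0,t)$, put

$$Z_\lambda=\lambda D(s_{2\lambda},s_\lambda)/8 .$$

By (2) there are fewer than $L$ such $\lambda$. The $Z_\lambda$ depend on disjoint sets of layers, so they are independent. Each satisfies (6), with midpoint $s_{3\lambda/2}$.

The layers $s$ with $2\lambda<\mu(s,t)\le4\lambda$ have total weight at most $2\lambda$. By (3) they contribute at most $16Z_\lambda$ to $B_t$. The layers $s\le t$ with $\mu(s,t)\le4w_t$ have total weight at most $5w_t$, and they contribute at most $5$ because $D(s,t)<h_t$. So $B_t\le5+16\sum_\lambda Z_\lambda$, and the second bound follows. $\square$

4.3. **Fixing the vectors.**

**Proposition 4.2.** *Let $(p_s)$ be a probability distribution on the layers with $\mu(0,s)<L$, such that $p_s\le w_s/L$. The vectors $g_t$ can be fixed so that, for uniform $z$ and an independent layer $s$ drawn from $p$:*

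(i) *$s$ is good with probability at least $1-2^{-L}$;*

(ii) *$\Pr[(t,v)\in\Gamma_s]\le54w_t$ for every cell $(t,v)$;*

(iii) *$\Pr[A(s,W)=\{v\}]\le w_W$ for every $v\in V_W$.*

*Proof.* Choose $g$ at random. If $p_s>0$, then $\mu(s,W)>16L$. If also $F_s<16L$, then some $D(s,t)$ vanishes, and $|\Gamma_s|\le h_0(\mu(0,W)+F_s)\le34Lh_0$, so $s$ is good. By Lemma 4.1 the probability over $g,z,s$ that $s$ is not good is at most $2^Le^{-4L}\le2^{-4L}$. Hence (i) fails for at most a $2^{-3L}$ fraction of the choices of $g$.

By Lemma 4.1 and the inequalities of Jensen and Markov,

$$\Pr_g\bigl[\mathbb E_zB_t>5+48L\bigr]\le2^Le^{-3L}\le2^{-3L}.$$

Since $W\le2^L$, some $g$ satisfies (i) and has $\mathbb E_zB_t\le53L$ for all $t<W$. Fix it.

Let $c_0\in V_0$ and $c_{t+1}=\rho_t(c_t)$. Replacing $z(t,v)$ by $z(t,v+c_t)$ preserves the law of $z$ and translates every $A(s,t)$ by $c_t$. The projections are onto, so the law of $A(s,t)$ is invariant under all translations of $V_t$. This gives (iii). It also gives

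$$\Pr[(t,v)\in\Gamma_s]=w_t\sum_{s\le t}p_s\bigl(1+\mathbb E_zD(s,t)\bigr)\le w_t\bigl(1+\mathbb E_zB_t/L\bigr)\le54w_t.\qquad\square$$

## 5. A partition below the prescribed frequencies

**Proposition 5.1.** *Let $L\ge1$ be a power of two and $0<M\le2^L$. Let $X_0$ be finite, and let $\theta\colon X_0\to(0,1]$ satisfy $\theta(X_0)\le M/2$ and $\sum_{x\in X_0}\theta_x^2\ge4\cdot10^6L$. Then $\{0,1\}^{X_0}$ has a subcube partition such that:*

(i) *every piece has codimension at most $M/6$;*

(ii) *every point $x$ has frequency $\delta_x\le\theta_x/4$;*

(iii) *the pieces can be grouped into batches, each consisting of $2^{7L}$ pieces with a common support.*

*Proof.* *The layers.* Let $h(x)$ be the least power of two that is at least $220/\theta_x$, and call it the height of $x$. Then $256\le h(x)<440/\theta_x$, so $\sum_xh(x)^{-2}\ge19L$.

Discard the points with $h(x)>M/(360L)$. They contribute at most $(360L/M)\,\theta(X_0)/220<L$ to this sum. Let $n_h$ be the number of remaining points of height $h$, so that $\sum_hn_h/h^2\ge18L$.

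The reciprocals of the possible heights sum to at most $1/128$. Hence there is a least height $h_*$ with $n_{h_*}\ge9Lh_*$. Set aside $9Lh_*$ points of that height, and discard all points of smaller height. This reduces the sum by at most $9L/128$.

Group the other points of each height $h$ into layers of $h$ points. Discarding the leftovers costs at most $1/128$. A layer contributes its weight $1/h$ to the sum, so the layers have total weight at least $17L$. Keep layers of total weight between $17L$ and $18L$, number them $0,\dots,W-1$ in order of non-increasing height, and put $h_W=h_*$. Then (2) holds.

Identify the points of these layers with the cells. The points set aside store a word $u(v)\in\{0,1\}^{9L}$ for each $v\in V_W$.

*The starting layer.* Read the first $2L$ bits of a word $u$ as an integer $0\le j<4^L$. Let $s(u)$ be the layer $s$ with

$$\mu(0,s)\le jL/4^L<\mu(0,s+1).$$

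The last $7L$ bits are *spare*. Every $w_s$ is a multiple of $L/4^L$, so for uniform $u$ the law $p$ of $s(u)$ satisfies the hypothesis of Proposition 4.2. Fix $g$ as in that proposition.

An input in $\{0,1\}^{X_0}$ specifies $z$ and all the words. Let $v_0\in V_W$ be the end of the walk started at $0\in V_0$, and put $s=s(u(v_0))$. For a uniform input, $s$ has law $p$ and is independent of $z$. Call the input *accepted* if $s$ is good. In that case $A(s,W)=\{v_0\}$, because the walk from $0$ passes through layer $s$.

*Accepted inputs.* Associate with an accepted input the subcube that fixes the cells of $\Gamma_s$ and the word $u(v_0)$ at their present values. By induction on $t$, every input in this subcube has the same sets $A(s,t)$. It therefore has the same $v_0$, the same word at $v_0$, and the same starting layer. So it is accepted and has the same associated subcube. These subcubes thus partition the accepted inputs.

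*Rejected inputs.* Acceptance is decided by the following decision tree. Follow the walk from $0$, read $u(v_0)$, and explore $\Gamma_s$ layer by layer, stopping as soon as it is known to have more than $34Lh_0$ cells. The rejecting leaves of this tree partition the rejected inputs.

*The three properties.* Pieces of both kinds have codimension at most

$$W+9L+34Lh_0\le53Lh_0\le M/6.$$

By Proposition 4.2, the accepted pieces give each point $x$ frequency at most $54/h(x)$. The rejected pieces have total volume at most $2^{-L}$, which is at most $1/h(x)$ for every point in use. So $\delta_x\le55/h(x)\le\theta_x/4$.

Finally, each piece fixes exactly one word. Changing the spare bits of that word gives another piece with the same support, and this defines the batches. $\square$

## 6. Sharing out the remaining demand

6.1. **Among the batches.** The next lemma assigns to each batch the frequencies it must still supply. Its last case is needed because some $\theta_x$ may be close to $1$.

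**Lemma 6.1.** *Let $Y$ be finite, $\theta\colon Y\to[0,1]$ and $M=\theta(Y)$. Let $\emptyset\ne X_0\subseteq Y$ satisfy $\theta(X_0)\le M/2$, and suppose that $\theta_x\ge\theta_y$ for $x\in X_0$ and $y\in Y\setminus X_0$. Let $\beta$ be a random index, taking finitely many values with probabilities $v_\beta>0$. Let $R_\beta\subseteq X_0$ satisfy $|R_\beta|\le M/6$ and $\delta_x:=\Pr[x\in R_\beta]\le\theta_x/4$. Then there are vectors $y_\beta\in[0,1]^Y$, each vanishing on $R_\beta$, with*

$$\sum_xy_{\beta,x}=M-|R_\beta|,\qquad\sum_\beta v_\beta y_{\beta,x}=\theta_x-\delta_x .$$

*Proof.* Join a source to each $x$ with capacity $\theta_x-\delta_x$. Join $x$ to $\beta$ with capacity $v_\beta$ when $x\notin R_\beta$, and join $\beta$ to a sink with capacity $v_\beta(M-|R_\beta|)$. The source and the sink have the same total capacity. We need a flow that saturates both, and then $v_\beta y_{\beta,x}$ is the flow from $x$ to $\beta$. By the max-flow min-cut theorem, such a flow exists if for all $U\subseteq Y$

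$$\theta(U)-\delta(U)\le\mathbb E\min\{|U\setminus R_\beta|,\ M-|R_\beta|\}.$$

Put $i=|R_\beta\setminus U|$, $j=M-|U|$ and $\Delta=|U|-\theta(U)\ge0$. Adding $\delta(U)=\mathbb E|R_\beta\cap U|$ to both sides turns the condition into

$$\mathbb E(i-j)_+\le\Delta.\tag{7}$$

We know that $\theta(Y\setminus U)=j+\Delta$, and hence $\mathbb E\,i\le(j+\Delta)/4$. If $j\le0$, the left side of (7) is $\mathbb E\,i-j\le\Delta$. If $0<j\le\Delta$, it is at most $\mathbb E\,i\le\Delta$. If $j\ge M/6$, it is zero.

It remains to treat $\Delta<j<M/6$. Let $\tau=\min_{X_0}\theta$. Then

$$|U\setminus X_0|\ge\theta(U)-M/2=M/2-j-\Delta>M/6\ge i .$$

Each point of $U\setminus X_0$ contributes at least $1-\tau$ to $\Delta$, so $\Delta\ge(1-\tau)i$. Also $j+\Delta\ge\theta(R_\beta\setminus U)\ge\tau i$. Adding these gives $i-j\le2\Delta$ for every $\beta$. By Markov's inequality $\Pr[i>j]\le(j+\Delta)/(4j)\le1/2$, and (7) follows. $\square$

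6.2. **Within a batch.** Fix an integer $k\ge1$ and $q$ columns, one of which is denoted $*$. A *row* is a vector $\mathbf 1_E+\pi$, where $E$ is a set of $k-1$ columns and $\pi$ is a probability vector vanishing on $E$. A row is *integral* if it is the indicator of a $k$-set, and *fractional* otherwise.

**Lemma 6.2.** *Let $N\ge16q^2$ be an integer, and let $c\in[0,N]^q$ have sum $kN$. Then $c$ is a sum of $N$ rows, at most $N/4$ of them fractional. If $c_*\le N/2$, we may also require that no fractional row has $*\in E$.*

*Proof.* *Removing one row.* Suppose that $c\in[0,N']^q$ has sum $kN'$ and that some column $b$ has $q\le c_b\le N'-q$. Let $x\ne b$, and let $\varphi\in[0,1]$ satisfy $0\le c_x-\varphi\le N'-1$.

Among the columns other than $x$ and $b$, at most $k-1$ have entries above $N'-1$, since otherwise the sum would exceed $k(N'-1)+q\ge kN'$. At least $k-1$ have entries at least $1$, since otherwise the sum would be at most

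$$(k-2)N'+(q-2)+N'+(N'-q)<kN'.$$

Choose a set $E$ of $k-1$ columns of the second kind that contains all those of the first kind. Subtracting the row $\mathbf 1_E+\varphi e_x+(1-\varphi)e_b$ leaves a vector in $[0,N'-1]^q$ with sum $k(N'-1)$. When $N'$ is replaced by $N'-1$, each of $c_b$ and $N'-c_b$ has decreased by at most one.

*Case 1: $2q\le c_*\le N-2q$.* Take $b=*$. For each other column with a non-integer entry, remove one row, with $\varphi$ the fractional part of that entry. After fewer than $q$ steps all entries are integers, including $c_b$. Now list each column $x$ consecutively $c_x$ times, and deal the list cyclically to the $N'$ remaining rows. Each row receives $k$ distinct columns.

*Case 2: Case 1 fails, and some $b$ has $4q\le c_b\le N-4q$.* If $c_*<2q$, first reduce $c_*$ to zero by removing at most $2q$ rows with $x=*$ and $\varphi=\min\{1,c_*\}$. Then continue as in Case 1 with this $b$. Fewer than $3q$ rows are removed, so the condition on $b$ holds at every step. If $c_*\le N/2$, then $c_*<2q$ in this case, and $*$ never enters $E$.

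*Case 3: neither case applies.* Every entry is below $4q$ or above $N-4q$. Let $B$ be the set of columns of the latter kind. Then $|kN-|B|N|<4q^2\le N$, so $|B|=k$.

Pair off the shortfalls $N-c_x$ on $B$ greedily against the entries outside $B$. This writes $c-N\mathbf 1_B$ as a sum of at most $q$ terms $\varphi(e_y-e_x)$ with $x\in B$, $y\notin B$ and $0<\varphi<4q$. Split them into at most $4q^2\le N/4$ terms with $\varphi\le1$. Use the row $\mathbf 1_B+\varphi(e_y-e_x)$, with $E=B\setminus\{x\}$, for each term, and use $\mathbf 1_B$ for all other rows. If $c_*\le N/2$, then $*\notin B$. $\square$

## 7. The theorem

**Theorem 7.1.** *Let $\theta$ be admissible of order $m\ge2$. Suppose that $K(\theta)\ge C\log m$ and that $T(r)\ge\min\{m,\log r+7\}$ for all $r\ge m^3$. Then $\theta$ is a profile. Moreover, there is a class $H$ of exactly $2^m$ concepts such that $G_m^{\neq}(H)$ has a $2^m$-clique and every such clique has profile $\theta$.*

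*Proof.* Note that $m\ge K(\theta)\ge C$. Let $L$ be the power of two with $\log m\le L<2\log m$. Call the points of $Y=[\min\{n,m^3\}]$ *heavy* and the others *light*. Put $M=\theta(Y)$ and $\ell=m-M$. A light point has $\theta_x\le m^{-2}$, so

$$M\ge\sum_{x\in Y}\theta_x^2\ge C\log m-1\ge1.2\cdot10^7L .$$

*The initial partition.* Let $X_0$ be the longest initial segment of $Y$ with $\theta(X_0)\le M/2$, and let $\tau=\min_{X_0}\theta>0$. Then $\theta(X_0)>M/2-1\ge M/3$, and so

$$\sum_{x\in Y\setminus X_0}\theta_x^2\le\tau\,\theta(Y\setminus X_0)\le2\tau\,\theta(X_0)\le2\sum_{x\in X_0}\theta_x^2 .$$

Thus $\sum_{X_0}\theta_x^2\ge4\cdot10^6L$, and Proposition 5.1 applies. Regard its partition as one of $\{0,1\}^n$. Each batch has $N=2^{7L}\ge m^7\ge16(|Y|+1)^2$ pieces.

Apply Lemma 6.1, with $R_\beta$ the support and $v_\beta$ the total volume of batch $\beta$. Extend each $y_\beta$ by a column $*$ with entry $\lceil M\rceil-M=\ell-\lfloor\ell\rfloor$. Apply Lemma 6.2 to $N$ times the extended vector, with $k=\lceil M\rceil-|R_\beta|$, and give one row to each piece of the batch. These rows vanish on $R_\beta$.

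*The trees.* Attach to each piece a complete binary tree. Its root has depth equal to the codimension of the piece, and its leaves have depth $m$. It thus has $k+\lfloor\ell\rfloor$ levels of internal nodes. Give a node of depth $i$ the weight $2^{-i}$. Over all trees, the nodes of any one depth have total weight at most $1$.

Suppose that the internal nodes are labeled by points outside the support of their piece, with no point repeated on a branch. The trees are then decision trees, and their leaves partition the cube into subcubes of codimension $m$. The frequency of $x$ is $\delta_x$ plus the total weight of the nodes labeled $x$. We construct such a labeling, using $*$ as a placeholder for light points.

*The heavy points.* For an integral row, label the first levels by its heavy points, one point per level, and label all remaining levels $*$. For a fractional row $\mathbf 1_E+\pi$, label the first levels by the heavy points of $E$, and label all remaining levels except the last $*$. Give each node of the last level the mixed label $\pi$.

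Counting mixed labels proportionally, each heavy point $x$ receives weight $\theta_x-\delta_x$, and $*$ receives weight $\ell$. These totals and all weights of internal nodes are multiples of $2^{1-m}$, and each mixed node has weight $2^{1-m}$. So the mixed labels sum to an integer vector. By the integrality theorem for flows, we can replace each mixed label by one column in its support without changing this sum. Every heavy point now has frequency exactly $\theta_x$.

Call the nodes labeled $*$ *blank*. They have total weight $\ell$ and depth at least $\lceil M\rceil-2$.

*The light points, when $\ell\le1/2$.* Here $c_*\le N/2$ in every batch. By the last assertion of Lemma 6.2, all blank nodes have depth $m-1$. Give any $2^{m-1}\theta_x$ of them to each light point $x$. This completes the labeling.

*The light points, when $\ell>1/2$.* The blank nodes of depth $m-1$ now have total weight at least $1/4$. Indeed, if $\ell\ge1$, every integral row ends with a blank level. If $\ell<1$, at least $\ell N-N/4$ rows of each batch are integral and contain $*$.

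The *demand* of a light point $x$ is $\theta_x$ minus the weight assigned to it so far. Process the blank nodes of depth at most $m-2$ in order of increasing depth. Give a node of depth $i$ any light point that has demand at least $2^{-i}$ and does not occur above the node.

Suppose that no such point exists, and put $r=2^{i-3}$. Since $i\ge M-2$, we have $r\ge m^3$. The light points above the node have total demand at most $m\cdot m^{-2}$, and every other light point has demand below $2^{-i}$. So the light points of index at most $r$ have total demand at most

$$r2^{-i}+1/m<1/4.\tag{8}$$

If $T(r)=m$, these points carry all the remaining demand. That demand is at least the weight of the blank nodes of depth $m-1$, contradicting (8). Otherwise $T(r)\ge\log r+7=i+4$, and these points started with total demand at least $i+4-M$. The blank nodes of depth at most $i$ have total weight at most $i+3-M$. So demand at least $1$ remains, again contradicting (8). The process therefore runs to the end.

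It remains to match the blank nodes of depth $m-1$ with the outstanding units of demand, each of size $2^{1-m}$. There are equally many of each, and a unit of $x$ may go to any node that does not have $x$ above it. We check Hall's condition for the units of a nonempty set $U$ of light points.

If $|U|\ge m$, every blank node is available to some point of $U$. If $|U|<m$, the demand of $U$ is at most $1/m$. Any one point of $U$ lies above nodes of depth $m-1$ of total weight at most $m^{-2}$, so the available weight is at least $1/4-m^{-2}>1/m$. Hence the matching exists, and $\theta$ is a profile.

*The class.* Extend each piece by zeros outside its support, and let $H$ consist of the resulting $2^m$ concepts. The pieces form a clique of $G_m^{\neq}(H)$, and exactly $a_x=2^{m-1}\theta_x$ concepts label $x$ by $1$. The members of any $2^m$-clique have distinct realizers, so its counts satisfy $a'_x\le a_x$. Both vectors sum to $m2^{m-1}$ by (1), so they are equal. $\square$

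## 8. The thresholds

8.1. **Two consequences.**

**Corollary 8.1.** *If $m\le n\le m^2/(C\log m)$, every admissible vector of order $m$ and length $n$ is a profile. If $m\ge11$ and $n\ge16m^2$, some solution of (1) in $n$ nonnegative integers comes from no clique.*

*Proof.* In the first range, $K(\theta)\ge m^2/n\ge C\log m$ by the Cauchy–Schwarz inequality, and $T(r)=m$ for $r\ge m^3$. Theorem 7.1 applies.

For $m\ge11$ we have $16m^2\le2^m$. Proposition 3.3 gives an admissible vector of length $16m^2$ with $K(\theta)\ge2$ that is not a profile. Append zeros to reach length $n$. $\square$

**Corollary 8.2.** *Let $4m^2\le n\le2^m$, and let $K^*(m,n)$ be the largest value of $K(\theta)$ over admissible vectors of order $m$ and length $n$ that are not profiles. Then*

$$\log n-2\log m-3<K^*(m,n)<\log n+C\log m .$$

*Proof.* The lower bound is Proposition 3.3. Suppose that $K(\theta)\ge\log n+C\log m$. For $r\ge n$ we have $T(r)=m$. For $m^3\le r<n$,

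$$T(r)\ge\sum_{x\le r}\theta_x^2\ge K(\theta)-m^2/r\ge\log r+7.$$

So $\theta$ is a profile by Theorem 7.1. $\square$

8.2. **Controls.** The bounds on $T$ in Proposition 3.2 and Theorem 7.1 differ by $2\log m+7$. Two examples, for large $m$, show that bounds of this form must leave a logarithmic gap.

*The necessary bound.* Let $k=\lfloor m/2\rfloor$, and split the cube along $k$ points. By Corollary 8.1 there is a partition of codimension $m-k$ with all frequencies $O(\log m/m)$. Refine each of the $2^k$ parts by a copy of it, using disjoint sets of fresh points. At $r=\lceil2^km/\log m\rceil$ the resulting profile has

$$T(r)\le k+O(1)=\log r-(1-o(1))\log m.$$

So the term $2\log m$ cannot be reduced below $(1-o(1))\log m$.

*The sufficient bound.* Take $m-2$ entries equal to $1$ and $2^m$ entries equal to $2^{1-m}$. This vector is admissible. It has $K(\theta)\ge m-2\ge C\log m$, and $T(r)\ge\min\{m,\log r-3\}$ for $r\ge m$. A member of a clique with this profile would contain two points with $a_x=1$, contrary to Lemma 3.1. So the term $+7$ cannot be replaced by $-3$.

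## 9. What remains open

*Is the logarithm in $K(\theta)\ge C\log m$ needed?* We do not know whether a constant would suffice in Theorem 7.1. Accordingly, Corollary 8.1 locates the first domain size at which (1) ceases to be sufficient only between $m^2/(C\log m)$ and $16m^2$. A logarithmic gap of the same kind is left in [10] for zero-error algorithms.

*Finer profiles.* One may prescribe the number of members with each support, instead of the number containing each point. Erde [5, Question 1] asks about this for two-dimensional pieces. Theorem 7.1 controls only the one-point counts.

## 10. Verification

All proofs are in ordinary mathematics; none relies on a computer search, and none has been formalised. The external inputs are Propositions 7.1 and 7.2 of [1], the max-flow min-cut and integrality theorems, Hall's theorem, and elementary probability.

## References

[1] Korea Superintelligence Labs, *The duplicate-free contradiction graph detects VC dimension at orders two and three, and at no higher order*, preprint, 2026.

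[2] J. Campbell, D. Ibaibarriaga and L. Reyzin, *Expressivity of contradiction graphs*, arXiv:2605.20434; first version titled *Contradiction graphs determine VC dimension*.

[3] N. Alon, S. Moran, H. Schefler and A. Yehudayoff, *A unified characterization of private learnability via graph theory*, COLT 2024, PMLR **247**, 94–129; arXiv:2304.03996.

[4] A. Felzenbaum, R. Holzman and D. J. Kleitman, *Packing lines in a hypercube*, Discrete Math. **117** (1993), 107–112.

[5] J. Erde, *Matchings in the hypercube with specified edges*, arXiv:2404.03950.

[6] R. Aharoni and N. Linial, *Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas*, J. Combin. Theory Ser. A **43** (1986), 196–204.

[7] Y. Tarannikov, *On the number of partitions of the hypercube $\mathbf Z_q^n$ into large subcubes*, arXiv:2411.04479.

[8] P. Savický and J. Sgall, *DNF tautologies with a limited number of occurrences of every variable*, Theoret. Comput. Sci. **238** (2000), 495–498.

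[9] R. H. Sloan, B. Szörényi and G. Turán, *On $k$-term DNF with the largest number of prime implicants*, SIAM J. Discrete Math. **21** (2008), 987–998.

[10] I. Benjamini, O. Schramm and D. B. Wilson, *Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read*, STOC 2005; arXiv:math/0410282.

[11] J. G. Propp and D. B. Wilson, *How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph*, J. Algorithms **27** (1998), 170–217.

[12] S. Aaronson, S. Ben-David and R. Kothari, *Separations in query complexity using cheat sheets*, STOC 2016.
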